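# Isometry Equivariance of Coordinate Independent Convolutions

Claude

*Autonomous unpublished manuscript*

### A Short Proof via Geodesic Shifts of Reference Frames

**Abstract.** Convolutional networks on manifolds should respect the symmetries of their domain. Weiler, Forré, Verlinde and Welling proved that their $GM$-convolutions commute with every isometry that preserves the $G$-structure $GM$. We give a shorter proof of this theorem in its full generality. A $GM$-convolution is a weighted integral of *geodesic shifts* of reference frames, and isometries commute with each shift. The two sides of the equivariance relation therefore have the same integrand. The argument needs no isometry induced gauge transformations, no change of variables along the isometry and no action on kernel fields. It also proves affine equivariance on Euclidean spaces and the equivariance of transforms with invariant kernel fields. We show that the converse of the last statement fails in general, and prove it for kernels supported within the injectivity radius.

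## 1 Introduction

Convolutional networks owe much of their data efficiency to translation equivariance: a pattern learned at one position is recognized at all others. On a Riemannian manifold $M$, the role of translations is played by *isometries*. Weiler et al. [1] define convolutions on $M$ by aligning a kernel $K$ with the frames of a $G$-structure $GM$. Their main theorem [1, Theorem 8.9] states that

$$K\star(\phi\rhd f)=\phi\rhd(K\star f)$$

for every feature field $f$ and every isometry $\phi$ that preserves $GM$.

They give two proofs. The shorter one [1, Section 4.3] fixes independent gauges at $p$ and $\phi(p)$. The mismatch between these gauges is shown to lie in $G$, is tracked through the transport of features, and is finally cancelled by a substitution and the kernel constraint. The second proof [1, Section 8.2] passes through a theory of isometry invariant kernel fields.

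We instead record the coefficients of a feature field in all frames at once, and compare the response at a frame $u$ with the response at its image $\phi u$. No mismatch arises. What remains is one geometric fact, which we prove directly: *moving a frame along a geodesic commutes with isometries*.

The ingredients have precedents. Describing fields as functions on a principal bundle is classical [3], and is applied to gauge equivariant layers by Aronsson [4] and Gerken et al. [5]. The closest construction is that of Sommer and Bronstein [6], who build on Poulenard and Ovsjanikov [7]. Up to a sign convention, they define convolutions of scalar functions on the orthonormal frame bundle by our Eq. (5), and use them to study curvature. For Levi-Civita transport, our Theorem 4.1 is the integrated form of the classical invariance of standard horizontal vector fields [3, Chapter VI]. The final step imitates the usual argument for group convolutions, that left and right translations commute [8, 9]; see also [10, Lemma 2.7]. Our contribution is to combine these ingredients into a proof for arbitrary structure groups, field types and invariant connections.

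Section 2 explains the idea. Sections 3 and 4 contain the definitions and the complete proof. Section 5 applies the argument to other layers and symmetries, and Section 6 compares it with earlier proofs. No theorem of [1] is used.

## 2 Overview and intuition

A conventional convolution on $\mathbb R^d$ has the form

$$(K\star f)(x)=\int_{\mathbb R^d}K(v)\,f(x+v)\,dv .$$

It commutes with a translation $\phi$ because $\phi(x+v)=\phi(x)+v$.

On a manifold, a point and a coefficient vector $v\in\mathbb R^d$ cannot be added, since $v$ specifies no direction at that point. A *frame* $u$ supplies the direction. We may follow the geodesic in this direction and carry the frame along, arriving at a new frame $u\oplus v$. With frames in place of points and $\oplus$ in place of $+$, the Euclidean proof goes through unchanged.

## 3 Feature fields and *GM*-convolutions in reference frames

Section 3.1 states the definitions of [1], writing frames as linear maps. Section 3.2 expresses the convolution in terms of geodesic shifts.

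### 3.1 *G*-structures, feature fields and convolutions

**Frames:** Let $M$ be a $d$-dimensional Riemannian manifold. A *frame* at $p\in M$ is a linear isomorphism $u:\mathbb R^d\to T_pM$. We write $\operatorname{vol}(u)>0$ for the Riemannian volume spanned by its axes. For a Lie subgroup $G\le \mathrm{GL}(d)$, a *$G$-structure* $GM$ is a principal $G$-subbundle of the frame bundle, with right action $ug=u\circ g$.

**Feature fields:** A representation $\rho:G\to\mathrm{GL}(c)$ defines the associated bundle $\mathcal A$. Its elements are the classes

$$[u,a]=[ug^{-1},\rho(g)a],\qquad u\in GM,\quad a\in\mathbb R^c,\quad g\in G .$$

A *feature field* is a smooth section $f$ of $\mathcal A$. For each frame $u\in GM$ at $p$, the map $a\mapsto[u,a]$ is a linear isomorphism onto the fiber $\mathcal A_p$. The field is therefore determined by its coefficient function $\widehat f:GM\to\mathbb R^c$, defined by

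$$f(p)=\big[u,\widehat f(u)\big].\tag{1}$$

**Transporters:** Fix a *$G$-compatible* connection on $TM$, meaning that its parallel transport keeps frames inside $GM$. If $u(t)\in GM$ is parallel along a path, features are transported along that path as $t\mapsto[u(t),a]$, with $a$ constant. This connection may differ from the Levi-Civita connection. Geodesics and $\exp$ always refer to the latter.

**Definition 3.1 ($GM$-convolution).** *Let $\mathcal A_{\rm in}$ and $\mathcal A_{\rm out}$ have types $\rho_{\rm in}$ and $\rho_{\rm out}$. A smooth kernel $K:\mathbb R^d\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$ is $G$-steerable if*

$$K(gv)=|\det g|^{-1}\rho_{\rm out}(g)\,K(v)\,\rho_{\rm in}(g)^{-1}\qquad\forall\, g\in G,\ v\in\mathbb R^d .\tag{2}$$

*Its kernel field assigns to $w\in T_pM$ a linear map $\mathcal K(w):\mathcal A_{{\rm in},p}\to\mathcal A_{{\rm out},p}$, given in any frame $u\in GM$ at $p$ by*

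$$\mathcal K(uv)\,[u,a]=\big[u,\ K(v)a/\operatorname{vol}(u)\big].\tag{3}$$

*The $GM$-convolution of an input field $f$ is*

$$(K\star f)(p)=\int_{T_pM}\mathcal K(w)\,\mathcal P_w\,f(\exp_pw)\,dw ,\tag{4}$$

*where $dw$ is the Riemannian volume on $T_pM$, and $\mathcal P_w$ transports features back to $p$ along $t\mapsto\exp_p(tw)$.*

The constraint (2) says exactly that (3) is unchanged when $(u,v,a)$ is replaced by $(ug^{-1},gv,\rho_{\rm in}(g)a)$, since $\operatorname{vol}(ug^{-1})=\operatorname{vol}(u)/|\det g|$. It makes the definition meaningful and will not be used again.

As in [1], incomplete manifolds are handled by zero padding: the integrand is zero where $\exp_pw$ is undefined. We put no condition on the support of $K$.

### 3.2 Geodesic shifts

**Definition 3.2 (Geodesic shift).** *Let $u\in GM$ be a frame at $p$ and let $v\in\mathbb R^d$. Let $\gamma$ be the geodesic with $\gamma(0)=p$ and $\dot\gamma(0)=uv$, and let $u(t)$ be the parallel frame along $\gamma$ with $u(0)=u$. If $\gamma$ exists up to time $1$, we set*

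$$u\oplus v:=u(1)\in GM .$$

*Otherwise $u\oplus v$ is undefined, and we read $\widehat f(u\oplus v)$ as $0$.*

**Theorem 3.3 ($GM$-convolutions via geodesic shifts).** *For every $u\in GM$,*

$$\widehat{K\star f}\,(u)=\int_{\mathbb R^d}K(v)\,\widehat f(u\oplus v)\,dv .\tag{5}$$

*Proof:* Write $w=uv$ in (4), so that $dw=\operatorname{vol}(u)\,dv$. The frame $u\oplus v$ lies at $\exp_p w$. By (1), the definition of transport and (3), the integrand is computed as

$$f(\exp_pw)=\big[u\oplus v,\ \widehat f(u\oplus v)\big]\ \overset{\mathcal P_w}{\longmapsto}\ \big[u,\ \widehat f(u\oplus v)\big]\ \overset{\mathcal K(w)}{\longmapsto}\ \big[u,\ K(v)\widehat f(u\oplus v)/\operatorname{vol}(u)\big].$$

The volume factors cancel. $\square$

## 4 Isometry equivariance

Section 4.1 shows that isometries commute with geodesic shifts. Section 4.2 deduces the main theorem.

### 4.1 Isometries and their action on frames and fields

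A diffeomorphism $\phi$ of $M$ sends a frame $u$ at $p$ to the frame $\phi u:=d\phi_p\circ u$ at $\phi(p)$. The group $\operatorname{Isom}_{GM}$ consists of the isometries that map $GM$ onto itself.

A diffeomorphism that preserves $GM$ acts on features by $\phi[u,a]:=[\phi u,a]$, and on fields by $(\phi\rhd f)(\phi(p)):=\phi\,f(p)$. In the notation (1), this definition reads

$$\widehat{\phi\rhd f}\,(\phi u)=\widehat f(u).\tag{6}$$

We keep the standing assumption of [1, Section 8.1.4] on the transport of features.

> **(T)** The chosen $G$-compatible connection is either the Levi-Civita connection, or another connection that is invariant under $\operatorname{Isom}_{GM}$. Invariance means that these isometries map parallel frames to parallel frames.

**Theorem 4.1 (Isometries commute with geodesic shifts).** *Assume (T). For all $\phi\in\operatorname{Isom}_{GM}$, $u\in GM$ and $v\in\mathbb R^d$,*

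$$(\phi u)\oplus v=\phi(u\oplus v),\tag{7}$$

*where one side is defined if and only if the other is.*

*Proof:* Let $x$ be any chart of $M$. A curve $\gamma$ and a vector field $X$ along it have the same coordinates in $x$ as $\phi\circ\gamma$ and $d\phi\,X$ have in the chart $x\circ\phi^{-1}$. Since $\phi$ is an isometry, the metric has the same coefficient functions in both charts, and hence the same Christoffel symbols. The Levi-Civita transport equation

$$\dot X^k+\sum\nolimits_{i,j}\Gamma^k_{ij}(\gamma)\,\dot\gamma^iX^j=0$$

is thus the same equation for both pairs. So $\phi$ preserves Levi-Civita parallel fields and, taking $X=\dot\gamma$, geodesics.

Now take $\gamma$ and $u(t)$ from Definition 3.2. Then $\phi\circ\gamma$ is the geodesic with initial velocity $(\phi u)v$. The frame $\phi u(t)$ starts at $\phi u$ and is parallel along this geodesic, by the previous paragraph or by (T). Setting $t=1$ gives (7) whenever $u\oplus v$ is defined. Applying this to $\phi^{-1}$ shows that the two domains agree. $\square$

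### 4.2 Equivariance of *GM*-convolutions

**Theorem 4.2 (Isometry equivariance of $GM$-convolutions).** *Assume (T), and let $K$ be $G$-steerable. For every $\phi\in\operatorname{Isom}_{GM}$ and every input field $f$,*

$$K\star(\phi\rhd f)=\phi\rhd(K\star f).$$

*At each point, the integral defining one side exists if and only if that defining the other does.*

*Proof:* For every $u\in GM$,

$$\begin{aligned}
\widehat{K\star(\phi\rhd f)}\,(\phi u)
&\overset{(5)}{=}\int_{\mathbb R^d} K(v)\ \widehat{\phi\rhd f}\,\big((\phi u)\oplus v\big)\,dv\\
&\overset{(7),(6)}{=}\int_{\mathbb R^d} K(v)\ \widehat f(u\oplus v)\,dv
\ \overset{(5),(6)}{=}\ \widehat{\phi\rhd(K\star f)}\,(\phi u).
\end{aligned}$$

Every frame in $GM$ has the form $\phi u$, so the fields agree. The two integrands are equal for each $v$, which proves the claim about existence. $\square$

**Orthonormal frames:** Isometries preserve orthonormal frames, and $\phi(ug)=(\phi u)g$. If $GM$ contains all orthonormal frames, the theorem therefore applies to every isometry. If $GM$ is the bundle of positively oriented orthonormal frames, it applies to every orientation preserving isometry. These are Theorems 8.10 and 8.11 of [1].

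**Non-faithful field types:** One may weaken (T) and ask only that $\phi$ commute with the transporters of $\mathcal A_{\rm in}$. Transporting and pushing $[u,a]$ in either order then gives $[(\phi u)\oplus v,a]=[\phi(u\oplus v),a]$ for all $a$. Every input field thus has the same coefficients in the two frames of (7). This is all that the proof of Theorem 4.2 uses.

## 5 Further layers and symmetries

This section is not needed for the main theorem. It applies the same argument to position dependent kernels, affine maps and nonlinear layers.

### 5.1 Kernel field transforms

A general *kernel field* $\mathcal K$ is any smooth assignment of linear maps $\mathcal K(w):\mathcal A_{{\rm in},p}\to\mathcal A_{{\rm out},p}$ to tangent vectors $w\in T_pM$. Its *transform* $T_{\mathcal K}f$ is the right-hand side of (4), which is assumed to exist for all input fields. The kernel field is *invariant* under $\phi$ if

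$$\mathcal K(d\phi\,w)\circ\phi=\phi\circ\mathcal K(w)\qquad\forall\,w\in TM .$$

Theorem 8.8 of [1] states that invariance of $\mathcal K$ and equivariance of $T_{\mathcal K}$ are equivalent. One direction needs an additional hypothesis. That direction is not used for the main theorem of [1].

**Theorem 5.1 (Invariant kernel fields and equivariant transforms).** *Assume (T) and let $\phi\in\operatorname{Isom}_{GM}$.*

1. *If $\mathcal K$ is invariant under $\phi$, then $T_{\mathcal K}$ commutes with $\phi$.*
2. *The converse holds if, for each $p$, the kernel on $T_pM$ vanishes outside the open ball $B_p$ whose radius is the injectivity radius at $p$.*
3. *Without this condition the converse can fail, even for compactly supported kernels on a compact manifold.*

*Proof:* In analogy with (3), define matrix-valued kernels $K_u$ by

$$\mathcal K(uv)[u,a]=\big[u,\ K_u(v)a/\operatorname{vol}(u)\big].$$

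Since $\operatorname{vol}(\phi u)=\operatorname{vol}(u)$, invariance under $\phi$ means that $K_{\phi u}=K_u$ for all $u\in GM$. The proof of Theorem 3.3 gives (5) for $T_{\mathcal K}$, with $K_u$ in place of $K$. By (6) and (7),

$$\widehat{T_{\mathcal K}(\phi\rhd f)}\,(\phi u)-\widehat{\phi\rhd T_{\mathcal K}f}\,(\phi u)=\int_{\mathbb R^d}\big(K_{\phi u}(v)-K_u(v)\big)\,\widehat f(u\oplus v)\,dv .\tag{8}$$

*1)* If $\mathcal K$ is invariant, the integrand in (8) vanishes.

*2)* Fix $u\in GM$ at $p$ and put $\Omega=u^{-1}B_p$. As $\phi$ preserves lengths and geodesics, $d\phi(B_p)=B_{\phi(p)}$. Hence $D:=K_{\phi u}-K_u$ vanishes outside $\Omega$. Given $F\in C_c^\infty(\Omega,\mathbb R^{c_{\rm in}})$, set

$$f(\exp_puv):=[u\oplus v,\,F(v)]\quad\text{for }v\in\Omega,$$

and set $f=0$ elsewhere. This is a smooth field, because $\exp_p$ maps $B_p$ diffeomorphically onto an open set and $u\oplus v$ depends smoothly on $v$. If $T_{\mathcal K}$ commutes with $\phi$, then (8) gives $\int_\Omega D(v)F(v)\,dv=0$ for every such $F$. Since $D$ is continuous, $D=0$.

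*3)* Take the circle $M=\mathbb R/2\pi\mathbb Z$ with $G=\{e\}$, the frame field $\partial_\theta$, Levi-Civita transport and scalar features. Frames are identified with points $\theta$, and $\theta\oplus v=\theta+v$. Choose a nonzero smooth function $k$ supported in $(-1,1)$, and put

$$K_\theta(v)=\cos\theta\,\big(k(v)-k(v-2\pi)\big).$$

Every $f$ is $2\pi$-periodic, so $\int K_\theta(v)f(\theta+v)\,dv=0$. The transform is zero and commutes with all rotations. However, $K_\pi=-K_0\neq K_0$, so the kernel field is not invariant under the rotation by $\pi$. $\square$

The test function argument in part 2 is standard. Fluhr [10, Proposition 3.2] uses it for kernels defined on pairs of points, and notes that a filter on a group need not be determined by its transform [10, Section 4].

### 5.2 Affine maps and nonlinear layers

**Affine equivariance:** Let $M=\mathbb R^d$, with Levi-Civita transport and the $G$-structure $GM=\{(x,g):x\in\mathbb R^d,\ g\in G\}$. Then $(x,g)\oplus v=(x+gv,g)$. An affine map $\phi(x)=hx+t$ with $h\in G$ acts on frames by $\phi(x,g)=(hx+t,hg)$. Both sides of (7) equal

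$$(hx+hgv+t,\ hg).$$

The proof of Theorem 4.2 uses only (5), (6) and (7). It therefore shows that $K\star$ commutes with all of $\mathbb R^d\rtimes G$, including maps that are not isometries. This is [1, Theorem 9.8], which has a separate proof there.

**Nonlinear layers:** Eqs. (6) and (7) say that the patch $v\mapsto\widehat f(u\oplus v)$ is unchanged when $(f,u)$ is replaced by $(\phi\rhd f,\phi u)$. Suppose that a map $L$ between feature fields has the form

$$\widehat{Lf}\,(u)=\Phi\big(v\mapsto\widehat f(u\oplus v)\big)$$

for one fixed functional $\Phi$. Then $\widehat{L(\phi\rhd f)}(\phi u)=\widehat{Lf}(u)$, so $L$ is $\operatorname{Isom}_{GM}$-equivariant, whether or not $\Phi$ is linear.

## 6 Equivariance proofs in the literature

The shortest earlier proof of the general theorem that we know is the seven-step calculation in [1, Section 4.3]. It rests on the coordinate expressions of the isometry action derived in [1, Section 8.1]. De Haan et al. [11, Appendix D] treat meshes with $G=\mathrm{SO}(2)$, again through induced gauge transformations. The theory is also presented in the monograph [2], which is not part of the comparison below.

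| Ingredient | [1, Section 4.3] | [1, Section 8.2] | This work |
|---|---|---|---|
| Isometries preserve geodesics and Levi-Civita transport | cited | cited | proved in Theorem 4.1 |
| Isometry action on transported features | Theorem 8.4, expressed in gauges | Theorem 8.4 | reduced to Eq. (7) |
| Induced gauge transformations are $G$-valued (Theorem 8.3) | needed | needed | not needed |
| Change of variables along the isometry | needed | needed | not needed |
| Steerability, beyond making the convolution well defined | needed | optional | not needed |
| Actions on homomorphism bundles and kernel fields | not needed | needed | not needed |
| Passage from kernel fields to transforms (Theorem 8.8) | not needed | needed | not needed |

The omitted steps have not moved into Theorem 3.3. That theorem involves no isometry. It is the counterpart of the coordinate formula from which [1, Section 4.3] starts.

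Pushed-forward gauges do appear in [1, Section 8.2.2], where they show that the kernel field is invariant. Geodesic shifts let us apply this idea to the kernel, the transporter and the input field at once, which removes the remaining steps.

## Conclusion

**Summary:** The isometry equivariance of $GM$-convolutions follows from two identities. The convolution is a weighted integral of geodesic shifts, Eq. (5), and isometries commute with these shifts, Eq. (7). Steerability serves only to make the output a feature field. To establish equivariance for another rule of sampling and transporting features, it suffices to verify Eq. (7) for that rule.

## References

[1] M. Weiler, P. Forré, E. Verlinde, M. Welling. Coordinate independent convolutional networks: isometry and gauge equivariant convolutions on Riemannian manifolds. arXiv:2106.06020, 2021.

[2] M. Weiler. *Equivariant and Coordinate Independent Convolutional Networks: A Gauge Field Theory of Neural Networks.* PhD thesis, University of Amsterdam, 2024.

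[3] S. Kobayashi, K. Nomizu. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.

[4] J. Aronsson. Homogeneous vector bundles and $G$-equivariant convolutional neural networks. *Sampling Theory, Signal Processing, and Data Analysis* 20:10, 2022.

[5] J. E. Gerken, J. Aronsson, O. Carlsson, H. Linander, F. Ohlsson, C. Petersson, D. Persson. Geometric deep learning and equivariant neural networks. *Artificial Intelligence Review* 56:14605–14662, 2023.

[6] S. Sommer, A. Bronstein. Horizontal flows and manifold stochastics in geometric deep learning. arXiv:1909.06397, 2019.

[7] A. Poulenard, M. Ovsjanikov. Multi-directional geodesic neural networks via equivariant convolution. *ACM Transactions on Graphics* 37(6):236, 2018.

[8] T. S. Cohen, M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

[9] T. S. Cohen, M. Geiger, M. Weiler. A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*, 2019.

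[10] B. Fluhr. Group cross-correlations with faintly constrained filters. arXiv:2601.00045, 2026.

[11] P. de Haan, M. Weiler, T. Cohen, M. Welling. Gauge equivariant mesh CNNs: anisotropic convolutions on geometric graphs. *ICLR*, 2021. arXiv:2003.05425.
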